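# Limits of Axiomatic Tools for Separating Electoral Control Types: A Trichotomy for All 322 Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electoral control asks whether a chair can reach a goal by adding, deleting, or partitioning candidates or voters. Its 44 standard types form 322 compatible pairs, and a pair *collapses* under a voting rule if its two types have the same Yes instances. It is known that 179 pairs behave alike under every rule, and that 10 more collapse exactly under the rules that never elect more than one candidate. We prove that, over the class of all (not necessarily neutral) voting rules, the collapse of none of the other 133 pairs is characterized by an axiom relating boundedly many elections at a time, or by a finite Boolean combination of such axioms. Indeed, the worst-case number of elections needed to certify a separation with at most $s$ candidates and $s$ votes is at most one for 189 pairs, $\Theta(s)$ for 8, and $\Theta(2^s)$ for 125. We characterize collapse for the 8 linear pairs, and we give the corresponding trichotomy for rules that always elect someone. We also settle the three containments left open for Llull voting.

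## 1 Introduction

Bartholdi, Tovey, and Trick [1] initiated the study of electoral control, and Hemaspaandra, Hemaspaandra, and Rothe [7] added destructive goals and tie-handling rules. Some of the resulting problems are the same set. Hemaspaandra, Hemaspaandra, and Menton [6] found seven pairs that collapse under every voting rule. Carleton et al. [2] proved that there are no others, and found further collapses under approval and veto.

Chavrimootoo et al. [3] recently proposed deriving separations from axioms. They showed that 172 pairs separate under every rule and that weak resoluteness characterizes the collapse of 10 pairs. This leaves 8 pairs about deletion and 125 about partition. They ask for complete characterizations, and they single out the partition pairs as poorly understood.

We determine how far that program can go. Many familiar axioms constrain only a few elections at a time: weak resoluteness and the majority criterion constrain one, Property $\alpha$ two, and reinforcement three. Call such axioms *local*. We show that **the 189 pairs treated in [6] and [3] are exactly those whose collapse is characterized, over all voting rules, by a local axiom** (Theorem 4). For the other partition pairs, a characterization must relate, up to a constant factor, as many elections as the definitions of the control types do. Even a countably infinite list of local sufficient conditions must miss a collapse (Theorem 5).

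There are also positive results. We characterize collapse for the 8 deletion pairs by a condition that inspects linearly many elections (Theorem 1), which is asymptotically optimal. This also reveals that Theorem 7 of [3] needs a stronger hypothesis. Among rules that always elect someone, exactly one of the 125 partition pairs acquires a local characterization (Proposition 1 and Theorem 4). Finally, Appendix C resolves three of the nine concrete cases left open in [3], namely all those about Llull.

Classifying axioms by how many profiles they relate goes back to Fishburn [5] and is developed by Endriss and Schmidtlein [4]. Our lower-bound tool combines Nisan's observation that block sensitivity bounds certificate complexity from below [9] with a standard finite-extension diagonalization. The main work is to build rules whose separation can be repaired in many disjoint ways, each repair giving equality on *all* instances. These rules are artificial and use candidate names, as the model of [2,3,6] allows. We make no claim about characterizations restricted to neutral rules.

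## 2 Preliminaries

### 2.1 Elections and Electoral Control

Candidates are named by positive integers. An election $(C,V)$ consists of a finite candidate set and a finite, possibly empty, multiset of linear orders over it. Votes are implicitly restricted when candidates are removed. We write $+$ for multiset union and $C-x$ for $C-\{x\}$.

A voting rule $\mathcal E$ assigns each election a winner set $\mathcal E(C,V)\subseteq C$. It is *weakly resolute* if there is never more than one winner, and *strongly voiced* if there is a winner whenever $C\ne\emptyset$. The *default rule* elects $\max C$ alone.

We use the 44 control types of [2,3]. A constructive (CC) type has the goal that a given candidate $p$ be a winner (NUW) or the unique winner (UW). A destructive (DC) type has the negated goal. An instance $(C,V,p,k)$ of a deletion type asks whether the goal can be reached by deleting at most $k$ candidates other than $p$ (DC), or at most $k$ votes (DV). Thus DC-DC-UW is destructive control by deleting candidates in the unique-winner model. Partition types are defined in Appendix A. Addition types enter only through Fact 1.

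### 2.2 Framework for Separations and Collapses

A *pair* consists of two types with the same input fields. It *collapses* under $\mathcal E$ if the types have the same Yes instances, and otherwise it *separates*. There are 322 pairs.

**Fact 1.**

1. [6] Under every rule, the four destructive PC-TE and RPC-TE types coincide, and DC-PC-TP-NUW equals DC-RPC-TP-NUW (7 pairs).
2. [3, Theorem 1] Under every rule, each pair of a constructive and a destructive type separates (172 pairs).
3. [3, Theorem 3] Two nonpartition types that differ only in their winner model collapse exactly under the weakly resolute rules (10 pairs).

In each remaining pair, both types are constructive or both are destructive. Eight are *deletion pairs*, which compare deleting candidates with deleting votes. We call the other 125 *partition pairs*.

### 2.3 Axioms and Certificates

**Definition 1.** A *pattern* prescribes winner sets for finitely many elections. A *$k$-election axiom* is a set of forbidden patterns, each on at most $k$ elections. A rule satisfies the axiom if it matches none of them. An axiom is *local* if it is a $k$-election axiom for some $k$.

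The forbidden set may be infinite, undecidable, and dependent on names. This generosity strengthens our lower bounds.

Throughout, $\mathcal R$ is either the class of all rules or the class of strongly voiced rules. The *size* of an instance is the larger of its number of candidates and its number of votes.

**Definition 2.** Let $P$ be a pair. A *certificate* for $\mathcal E\in\mathcal R$ is a set $Q$ of elections, of any sizes, such that $P$ separates under every rule in $\mathcal R$ that agrees with $\mathcal E$ on $Q$. Let $\kappa_P(s)$ be the least $k$ such that every rule in $\mathcal R$ that separates $P$ on an instance of size at most $s$ has a certificate with at most $k$ elections.

The function $\kappa_P$ is nondecreasing.

**Observation 1.** The collapse of $P$ is equivalent within $\mathcal R$ to a $k$-election axiom if and only if $\kappa_P(s)\le k$ for all $s$.

*Proof.* Given such an axiom, each separating rule matches a forbidden pattern, whose elections form a certificate. Conversely, forbid every pattern on at most $k$ elections that no collapsing rule in $\mathcal R$ matches. ∎

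## 3 Axiomatic Results and Their Limits

We first give characterizations, then lower bounds, and then the classification they imply.

**Theorem 1.** Let $P$ be a deletion pair, and consider the following condition.

> $(*)$ For every election and every candidate $p$ for which the goal does not already hold, the goal can be reached by deleting one candidate other than $p$ if and only if it can be reached by deleting one vote.

If the two types have the same winner model, $P$ collapses exactly when $(*)$ holds. Otherwise, $P$ collapses exactly when the rule is weakly resolute and $(*)$ holds. In both cases, $\kappa_P(s)\le 2s$.

*Proof.* Suppose first that the types have the same goal. Necessity is the case of budget one. For sufficiency, fix $p$. Let $\delta_{\rm c}$ and $\delta_{\rm v}$ be the least numbers of candidate deletions and of vote deletions that reach the goal, possibly infinite.

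We show by induction on finite $k=\delta_{\rm c}(C,V)$ that $\delta_{\rm v}(C,V)\le k$. This is clear for $k=0$. Otherwise, choose $x\neq p$ with $\delta_{\rm c}(C-x,V)=k-1$. By induction, the goal holds in $(C-x,V-U)$ for some $U\subseteq V$ with $|U|\le k-1$. Hence $\delta_{\rm c}(C,V-U)\le1$. By $(*)$, $\delta_{\rm v}(C,V-U)\le1$, and so $\delta_{\rm v}(C,V)\le k$. Exchanging the two kinds of deletion gives the reverse inequality.

Now suppose that the winner models differ. Any election with several winners separates the types at budget zero. If no election obtained from $(C,V)$ by deletions has several winners, the two goals coincide on all those elections, and the preceding argument applies.

The induction uses only elections obtained from $(C,V)$ by deletions. So a separation of size at most $s$ yields one of size at most $s$ and budget at most one. Both answers on that instance are determined by at most $1+(s-1)+s$ elections. ∎

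**Remark.** Theorem 7(1) of [3] asserts that DC-DC-NUW $\not\subseteq$ DC-DV-NUW whenever some election has a winner set unaffected by each single vote deletion, and has a winner who loses after some *set* of rivals is deleted. As stated, this is too strong. Elect $\max C$ if $(|C|,|V|)\in\{(2,2),(3,1),(3,2)\}$, and otherwise elect nobody. Every election of shape $(3,2)$ meets the hypothesis. Yet both kinds of single deletion unseat the winner at shapes $(2,2)$ and $(3,1)$, and neither does at $(3,2)$. By Theorem 1 the types collapse. The same example applies to the UW part of that theorem. Both parts are correct if the deleted set must be a singleton.

Requiring a winner simplifies four pairs.

**Proposition 1.** Under a strongly voiced rule:

1. each of the three constructive deletion pairs that involves a UW type separates, and
2. CC-RPC-TE-UW equals CC-RPC-TE-NUW exactly when no two-candidate election has two winners.

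*Proof.* For part 1, consider $(\{1,2\},\emptyset)$. Either candidate can be made the unique winner by deleting the other, and there are no votes to delete. So if some candidate loses, all three pairs separate. If both win, the two pairs containing CC-DV-UW separate at budget one, and the third separates at budget zero.

For part 2, an RPC-TE final has at most two candidates, so the condition suffices. Conversely, suppose $x$ and $y$ both win $(\{x,y\},V)$. The possible final winner sets of that election are $\{x,y\}$ and $\emptyset$. Thus $x$ can be made a winner but not the unique winner. ∎

We turn to lower bounds. A *level* is a positive multiple of 10.

**Definition 3.** A *switch* is a finite set of elections, called its *support*, with a replacement winner set for each. A *switchboard* for $P$ within $\mathcal R$ consists of a base rule $B$ and a nonempty finite set $\Sigma_s$ of switches for each level $s$, where all supports are pairwise disjoint and $|\Sigma_s|\to\infty$.

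A *setting* $\sigma$ chooses at most one switch per level. A level is *on* if a switch is chosen there, and *off* otherwise. Applying the chosen switches to $B$ must give a rule $B_\sigma\in\mathcal R$ such that:

- if every level is on, $P$ collapses under $B_\sigma$, and
- if level $s$ is off, $P$ separates under $B_\sigma$ on an instance of size $s$.

**Lemma 1.** Suppose $P$ has a switchboard within $\mathcal R$.

1. For every level $s$, $\kappa_P(s)\ge|\Sigma_s|$.
2. If $A_1,A_2,\dots$ are local axioms that each imply the collapse of $P$ within $\mathcal R$, then $P$ collapses under some rule in $\mathcal R$ that satisfies none of them.

*Proof.* For part 1, take a setting in which only level $s$ is off. Any set of fewer than $|\Sigma_s|$ elections misses the support of some switch in $\Sigma_s$. Applying that switch gives a collapsing rule with the same winners on the set, so the set is not a certificate.

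For part 2, we build a setting in stages, permanently fixing switches at finitely many levels in each stage. At stage $i$, let $A_i$ be a $k$-election axiom. Pick an unfixed level $s$ with $|\Sigma_s|>k$, and extend the fixed choices to a setting $\sigma$ in which only $s$ is off. Since $B_\sigma$ separates $P$, it matches a pattern forbidden by $A_i$ on a set $Q$ of at most $k$ elections. Add to $\sigma$ a switch from $\Sigma_s$ whose support misses $Q$.

Only finitely many levels have a switch whose support meets $Q$. Fix the present choices at those levels and at level $10i$. Every later extension agrees with $B_\sigma$ on $Q$, and so violates $A_i$. In the limit every level is on, so $P$ collapses. ∎

Our constructions share some notation. At level $s$, put
$$G=\{1,\dots,s\},\qquad a=s,\quad b=s-1,\quad c=s-2,\quad d=s-3,$$
and fix a collection $V^*$ of $s$ distinct votes over $G$, each ranking $b$ above $a$. Each base rule is specified at all levels simultaneously.

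**Theorem 2.** Every deletion pair has a switchboard with $|\Sigma_s|=s$. Except for the three pairs in Proposition 1(1), its rules can be taken strongly voiced.

*Proof.* By Theorem 1, it suffices to check $(*)$.

**Constructive case.** Let everyone win every election, except that candidate 1 loses $(G,V^*)$ and each $(G,V^*-v)$ with $v\in V^*$. For each $v\in V^*$ there is a switch that restores candidate 1 as a winner of $(G,V^*-v)$.

The NUW goal can fail only for candidate 1 and only in these elections. Deleting any other candidate reaches it, and so does deleting a vote from $(G,V^*-v)$. Deleting one vote from $(G,V^*)$ can reach it exactly when level $s$ is on. This handles the pair of NUW types. For the other three pairs, intersect every winner set with $\{1\}$. The rules become weakly resolute, other candidates never win, and the argument for candidate 1 is unchanged.

**Destructive case.** Modify the default rule as follows. For $V\neq\emptyset$, the winner of $(G,V)$ is $b$ if $|V|$ is odd or $V=V^*$, and is $c$ otherwise. The switch for $v\in V^*$ makes $d$ the sole winner of $(G,V^*-v)$. Every election with candidates has exactly one winner, and only that winner needs checking.

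If the candidate set is not $G$ for any level, or if there are no votes, no single deletion of either kind unseats the winner. In $(G,V)$ with $V\ne\emptyset$, deleting candidate 1 unseats the winner. It remains to consider vote deletions in these elections.

If $V\ne V^*$, there is a vote $v\in V$ with $V-v\ne V^*$, since $V^*$ contains distinct votes. The base winners for $V$ and $V-v$ differ, and at most one of them is replaced by $d$. So deleting $v$ unseats the winner. If $V=V^*$, then, since $s$ is even, a single vote deletion can unseat $b$ exactly when the level is on. ∎

**Theorem 3.** Every partition pair has a switchboard with $|\Sigma_s|\ge 2^{s-4}-1$. Except for the pair in Proposition 1(2), its rules can be taken strongly voiced.

The proof is in Appendix B. We can now classify all pairs.

**Theorem 4.** The 322 pairs are distributed as in Table 1. In particular, collapse is characterized by a local axiom for exactly 189 pairs over all rules, and for exactly 193 pairs over strongly voiced rules.

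**Table 1.** Numbers of pairs by certificate size. New classifications are in bold.

| $\kappa_P(s)$, for $s\ge2$ | All rules | Strongly voiced rules | Pairs |
|---|---|---|---|
| $0$ | 179 | 179 + **3** | Fact 1(1–2); Proposition 1(1) |
| $1$ | 10 | 10 + **1** | Fact 1(3); Proposition 1(2) |
| $\Theta(s)$ | **8** | **5** | remaining deletion pairs |
| $\Theta(2^s)$ | **125** | **124** | remaining partition pairs |

*Proof.* Fact 1 and Proposition 1 give the upper bounds in the first two rows. The pairs in the second row collapse under the default rule, and they separate at size two when everyone always wins. So for them $\kappa_P(s)\ne0$.

Theorem 1 gives the linear upper bound. The answers to a partition instance $(C,V,p)$ depend only on the elections $(S,V)$ with $S\subseteq C$ and $(C,U)$ with $U\subseteq V$. Hence $\kappa_P(s)\le2^{s+1}$ for partition pairs.

Lemma 1(1) and Theorems 2 and 3 give the matching lower bounds at multiples of 10. Monotonicity extends them to all large $s$. The final claim follows from Observation 1. ∎

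So, in both classes, whenever any local axiom characterizes a collapse, a one-election axiom does. Combining axioms does not help either.

**Theorem 5.** Let $P$ lie in one of the last two rows of Table 1 for $\mathcal R$. Within $\mathcal R$, the collapse of $P$ is not equivalent to any countable disjunction of local axioms. Neither its collapse nor its separation is equivalent to a finite Boolean combination of local axioms.

*Proof.* The first claim follows from Lemma 1(2) and Theorems 2 and 3. For the second, there are countably many patterns, and matching a given pattern is a one-election axiom. So the negation of a local axiom is a countable disjunction of local axioms. Finite conjunctions of local axioms are local. Passing to disjunctive normal form and distributing therefore expresses any finite Boolean combination, and also its negation, as a countable disjunction of local axioms. ∎

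The conditions on the rule in Theorems 2–6 of [3] are local axioms or their negations. No finite number of further theorems of that kind can account for all the separations of even one of the 133 pairs.

## 4 Conclusions and Future Work

For all rules and for strongly voiced rules, we have determined, up to constant factors, how many elections a characterization of each collapse must relate. Local axioms remain useful as sufficient conditions. Complete local characterizations of further pairs, however, require a narrower class of rules. The natural next question is what Table 1 becomes for neutral rules. We also leave unresolved the six Copeland and Schulze cases of [3].

## References

1. J. Bartholdi, C. Tovey, M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.
2. B. Carleton, M. Chavrimootoo, L. Hemaspaandra, D. Narváez, C. Taliancich, H. Welles. Separating and collapsing electoral control types. arXiv:2207.00710, revised 2024.
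3. M. Chavrimootoo, I. Clingerman, E. Ferland, E. Gibson, L. Hemaspaandra, Q. Luu, D. Narváez, Y. Wang. Axiomatic tools for separating electoral control types, with applications to concrete systems. arXiv:2606.12039, revised August 24, 2026.
4. U. Endriss, M. C. Schmidtlein. What's in an axiom? On the nature of axioms in social choice theory. Working paper, 2025.
5. P. Fishburn. *Interprofile Conditions and Impossibility.* Harwood, 1987.
6. E. Hemaspaandra, L. Hemaspaandra, C. Menton. Search versus decision for election manipulation problems. *ACM Transactions on Computation Theory* 12, 2020.
7. E. Hemaspaandra, L. Hemaspaandra, J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence* 171, 2007.
8. D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.
9. N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing* 20, 1991.

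## A Deferred Definitions for Partitioning

Under TP, all winners of a first-round election advance. Under TE, only a unique winner advances. The chair partitions in one of three ways, and either side may be empty.

- **PV:** choose $V=V_1+V_2$ and hold $(C,V_1)$ and $(C,V_2)$.
- **RPC:** partition $C$ into $(C_1,C_2)$ and hold $(C_1,V)$ and $(C_2,V)$.
- **PC:** partition $C$ into $(C_1,C_2)$, hold $(C_1,V)$, and advance all of $C_2$.

The final is held among the advancing candidates, using all of $V$. A *scheme* is one of these three methods together with TE or TP. An *outcome* is the final winner set produced by some partition, and it is *tied* if it has several members. The instance $(C,V,p)$ is a Yes instance if some outcome meets the goal.

An election is *settled on $D$* under a scheme if every outcome is a subset of $D$, every singleton subset of $D$ is an outcome, and $\emptyset$ is an outcome only if $|D|\ge2$. We use two facts repeatedly.

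- **(O1)** If an election is settled on $D$, then, in either winner model, constructive control succeeds exactly when $p\in D$, and destructive control succeeds exactly when $D\ne\{p\}$.
- **(O2)** The UW and NUW versions of a type agree on an election if $\{x\}$ is an outcome for every member $x$ of every tied outcome.

For the destructive case of (O2), note that a tied outcome then supplies two different singleton outcomes, so everyone can be made to lose.

## B Deferred Proof for Partitioning

We prove Theorem 3. Let $\mathcal A$ consist of the four destructive PC-TE and RPC-TE types, and let $\mathcal B$ consist of DC-PC-TP-NUW and DC-RPC-TP-NUW. By Fact 1, one representative of each family suffices. Table 2 assigns all 125 pairs to constructions.

**Table 2.** The constructions and the partition pairs they cover.

| No. | Pairs | Count |
|---|---|---|
| 1 | CC-PC, UW vs. NUW, same tie rule; $\mathcal A$ or DC-PC-TP-UW vs. $\mathcal B$ or DC-RPC-TP-UW | 2 + 15 |
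| 2 | constructive candidate partition, TE vs. TP | 16 |
| 3 | CC-PC vs. CC-RPC, same tie rule | 8 |
| 4 | CC-RPC-TP, UW vs. NUW; DC-RPC-TP-UW vs. $\mathcal B$ | 1 + 2 |
| 5 | DC-PC-TP-UW vs. $\mathcal A$ | 4 |
| 6 | CC-RPC-TE, UW vs. NUW | 1 |
| 7 | PV-TE vs. PV-TP | 8 |
| 8 | PV-TP, UW vs. NUW | 2 |
| 9 | CC-PV-TE, UW vs. NUW | 1 |
| 10 | DC-PV-TE, UW vs. NUW | 1 |
| 11 | PV vs. PC or RPC | 64 |

Except in Construction 6, unspecified elections follow the default rule and all specified winner sets are nonempty. Those rules are therefore strongly voiced.

### B.1 Partitioning Candidates

Here level $s$ modifies only elections with exactly $s$ votes. Their winner set depends only on the candidate set $X$, and we write it as $f(X)$. Candidate partitions preserve the number of votes, so the levels can be checked independently.

In Constructions 1–5 there is one switch for each $S$ with $\{a,b,c,d\}\subseteq S\subsetneq G$, and it changes only $f(S)$. This gives $2^{s-4}-1$ switches with disjoint supports. When the level is on, $S$ denotes the chosen set.

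Call a set *special* if its winners differ from the default. If no special subset of $C$ contains $\max C$, the election is settled on $\{\max C\}$ under every candidate scheme. So in these five constructions we may assume $C\subseteq G$.

**Construction 1.** Let $f(G)=\{a,b\}$. The switch sets $f(S)=\{b\}$.

*On.* If $S\not\subseteq C$, then $C$ has no special subset. Otherwise, the partitions $(C-a,\{a\})$ and $(S,C-S)$ give $\{a\}$ and $\{b\}$. A final containing $a$ has its winners in $\{a,b\}$. If $a$ is eliminated, its side is either $S$, giving $\{b\}$, or $G$ under TE, giving $\emptyset$. So the election is settled on $\{a,b\}$ under all four candidate schemes.

*Off.* Take $C=G$. Under PC, the partition $(\emptyset,G)$ gives $\{a,b\}$, and $\{b\}$ is never an outcome. So $b$ separates the constructive pairs. Under RPC-TP, the only outcome is $\{a\}$. So $a$ separates the destructive pairs.

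**Construction 2.** Let $f(G-c)=\{a,b\}$ and $f(\{a,b,d\})=\{b\}$. The switch sets $f(S)=\{c\}$.

Every special set contains $a$, so assume $a\in C$. Let $D$ contain $a$, contain $b$ if $\{a,b,d\}\subseteq C$, and contain $c$ if the level is on and $S\subseteq C$. The first sides $C-a$, $\{a,b,d\}$, and $S$ realize the respective singletons under every candidate scheme.

A final containing $a$ has its winners in $D$. Eliminating $a$ in $\{a,b,d\}$ gives $\{b\}$, and eliminating it in $S$ gives $\{c\}$. The only other way to eliminate $a$ uses the side $G-c$ under TE. That gives $\emptyset$ if $C=G-c$, in which case $D=\{a,b\}$, and gives $\{c\}$ if $C=G$.

Thus, when the level is on, the election is settled on $D$ under all four schemes. When it is off, $c$ can uniquely win $G$ under both TE schemes and cannot win under either TP scheme.

**Construction 3.** Put $T=G-\{a,d\}$. Let $f(\{a,b,c\})=f(\{a,b,d\})=\{b\}$ and $f(T)=\{c\}$. The switch sets $f(S)=\{c\}$. Every nonempty set has exactly one winner, so it suffices to compare the possible winners under PC and RPC.

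If $a\notin C$, the only nontrivial case is $T\subseteq C$. Every final then contains $b$ or $c$ and is won by one of them. The first sides $C-b$ and $T$ realize both possibilities under both methods.

Suppose $a\in C$. Every final contains one of $a,b,c$ and is won by one of them.

- The first side $C-a$ makes $a$ win.
- If $C$ contains neither special triple, $a$ always wins. Otherwise, use $\{a,b,c\}$ as the first side if $c\in C$, and use $\{a,b,d\}$ if not. The final contains $b$ but neither $a$ nor $c$, so $b$ wins.
- If the level is on and $S\subseteq C$, the first side $S$ makes $c$ win. Otherwise, $c$ can win only if $b$ eliminates $a$ in a special triple and the final is $T$. This happens precisely under PC with $C=G$ and first side $\{a,b,d\}$.

Hence PC and RPC differ exactly when $C=G$ and the level is off.

**Construction 4.** Let $f(G-a)=\{b,c\}$ and $f(\{a,b,c\})=\{a,b\}$. The switch sets $f(S)=\{b\}$.

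An RPC-TP final has at most four candidates, so a tied outcome requires the final $\{a,b,c\}$. That in turn requires a side with two winners. The side $\{a,b,c\}$ would eliminate $c$, so the sides must be $G-a$ and $\{a\}$. By (O2), only $C=G$ needs checking.

There, $(G,\emptyset)$ gives $\{a\}$. If the level is on, $(S,G-S)$ gives $\{b\}$, and (O2) applies. If it is off, the outcomes are exactly $\{a\}$ and $\{a,b\}$. Then $b$ separates the constructive types and $a$ separates the destructive ones.

**Construction 5.** Let $f(\{a,b\})=\{a,b\}$, $f(G-b)=\{a,c\}$, and $f(G-a)=\{c\}$. The switch sets $f(S)=\{b\}$. We compare DC-PC-TE-UW with DC-PC-TP-UW.

*On.* Arguing as in [6], both answers are Yes if $p$ is not the unique winner of $C$ (use an empty first side), or if $p$ loses a subset containing it (use that subset). Both are No if $p$ uniquely wins every subset containing it.

In the remaining case, $p$ uniquely wins $C$, wins every subset containing it, and ties in one. Using that subset as the first side, the TE answer is Yes. Both sets with two winners contain $a$, so $a\in C$. Hence either $p=a$, or $p=b$ and $C=S$. The latter is impossible because $b$ loses $\{a,b,c\}$.

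So $p=a$. Since $a$ loses $S$, we have $C\ne G$. Since $a$ wins $C$ uniquely, we have $C\ne G-b$. The tie therefore occurs in $\{a,b\}$. The partition $(C-a,\{a\})$ produces that final, so the TP answer is Yes too.

*Off.* Take $C=G$ and $p=a$. The TE answer is Yes. Under TP, $a$ always wins, and it ties only in the finals $G-b$ and $\{a,b\}$. We rule out both.

The final $G-b$ requires $b\in C_1$ and $f(C_1)=C_1-b$. Every set that contains $b$ and that $b$ loses has one winner, so $|C_1|=2$. But $b$ wins every two-element set containing it.

The final $\{a,b\}$ requires $C_1\supseteq G-\{a,b\}$. The choice $C_1=G$ eliminates $b$, and the other three choices advance $c$. Thus the TP answer is No.

**Construction 6.** Here nobody wins, except that
$$f(\{a,b\})=\{a,b\},\qquad f(\{a,c\})=\{a\},\qquad f(\{c\})=\{c\},$$
$$f(\{b,c\})=f(G-\{a,c\})=f(G-c)=\{b\}.$$
For each $X$ with $\{a,b\}\subsetneq X\subsetneq G-c$, a switch sets $f(X)=\{a\}$ and $f(G-X)=\{c\}$. These $2^{s-3}-2$ switches have disjoint supports.

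A tied RPC-TE outcome needs disjoint sides uniquely won by $a$ and by $b$. The side of $a$ avoids $b$, so it is $\{a,c\}$. The other side must then be $G-\{a,c\}$. Thus only $C=G$ needs checking, and there $\{a,b\}$ is an outcome. The partition $(G-c,\{c\})$ gives $\{b\}$.

If the level is on, $(X,G-X)$ gives $\{a\}$, and (O2) applies. If it is off, $a$ advances only from $\{a,c\}$, and then ties. So $a$ separates the pair.

### B.2 Partitioning Voters

A *split* is an unordered partition $\{W,W'\}$ of $V^*$ with at least two votes on each side. There are $2^{s-1}-s-1$ splits. In every remaining construction, each split has a switch with support $\{(G,W),(G,W')\}$. These supports are disjoint.

Write $h(V)$ for the winner set of $(G,V)$, which by default is $\{a\}$. Constructions 7–10 modify only $h$ and elections over one subset of $\{a,b,c\}$. Finals arising from these candidate sets lie within $\{a,b,c\}$, so the levels do not interact. For every unmodified candidate set $C$, the only PV outcome is $\{\max C\}$.

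**Construction 7.** Let $h(V^*)=\{b,c\}$, and let $h(V)=\{b\}$ whenever $V$ contains a repeated vote. Let $b$ alone win $(\{a,b,c\},V)$ when $|V|=s$. The switch sets $h(W)=h(W')=\{b\}$.

A partition in which neither first-round election is $(G,V^*)$ gives the same singleton under TE and TP. A partition $(V^*,U)$ over $G$ with $U\notin\{\emptyset,V^*\}$ gives $h(U)$ under both, because the final has more than $s$ votes. Two elections remain, and all their outcomes lie within $\{a,b\}$.

In $(G,V^*+V^*)$, using an empty side gives $\{a\}$. Separating the two copies of one vote from the rest gives $\{b\}$. So this election is settled on $\{a,b\}$ under both schemes.

In $(G,V^*)$, isolating one vote gives $\{a\}$ under both schemes. Under TP, $(V^*,\emptyset)$ gives $\{b\}$. Under TE, $\{b\}$ is an outcome if the level is on, and otherwise $\{a\}$ is the only outcome. Now (O1) gives both requirements.

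**Construction 8.** Let $h(V^*)=\{b,c\}$, and let $(\{a,b,c\},V)$ have winner set $\{a,b\}$ when $|V|=s$. The switch sets $h(W)=h(W')=\{b\}$.

A tied PV-TP outcome requires exactly $s$ votes and requires $c$ to advance. It therefore occurs only in $(G,V^*)$. The outcomes there are $\{a\}$, $\{a,b\}$, and, exactly when the level is on, $\{b\}$. When it is on, (O2) applies. When it is off, $b$ separates the constructive pair and $a$ separates the destructive pair.

**Construction 9.** Let $h(V^*)=\{b\}$, and let $h(V)=\{c\}$ when $|V|\in\{0,1,s-1\}$. Let both candidates win $(\{b,c\},V)$ when $|V|=s$. The switch sets $h(W)=h(W')=\{b\}$.

A tied PV-TE outcome requires $s$ votes and sides uniquely won by $b$ and by $c$. So the candidate set is $G$, and the side won by $b$ has $s$, $s-1$, or one vote. That side must be $V^*$.

In $(G,V^*)$, the partition $(V^*,\emptyset)$ gives $\{b,c\}$, and isolating one vote gives $\{c\}$. The outcome $\{b\}$ occurs exactly when the level is on. So (O2) applies when it is on, and $b$ separates the pair when it is off.

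**Construction 10.** Let $h(V^*)=\{b\}$, and let both candidates win $(\{a,b\},V)$ when $|V|=s$. The switch sets $h(W)=h(W')=\{a,b\}$.

A tied PV-TE outcome requires $s$ votes and a side uniquely won by $b$, so it occurs only in $(G,V^*)$. If the level is off, the outcomes there are $\{a\}$ and $\{a,b\}$, and $a$ separates the destructive pair. If it is on, $(W,W')$ gives $\emptyset$, so both destructive answers are Yes for everyone.

### B.3 Voters versus Candidates

**Construction 11.** Call $(C,V)$ *reversed at level $s$* if $\max C=a$, $b\in C$, $V\ne\emptyset$, and every vote ranks $b$ above $a$. A reversed election is won by $b$ alone unless it is *marked*, in which case it is won by $a$ alone. Put $H=G-\{1\}$. The base rule marks these reversed elections:

- $(H,V)$, if $|V|\ge s$;
- $(G,V)$, if $V\ne V^*$ and $V$ has either at least $s$ votes or a repeated vote.

The switch additionally marks $(G,W)$ and $(G,W')$. Every election with candidates has exactly one winner.

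Suppose $(C,V)$ is not reversed at any level. Then neither is any $(S,V)$ with $\max C\in S\subseteq C$. Also, at least one side of each voter partition is not reversed. So the only outcome under every scheme is $\{\max C\}$.

Now suppose $(C,V)$ is reversed at level $s$. Every subelection containing $a$ or $b$ is won by one of them, so every outcome is $\{a\}$ or $\{b\}$. The outcome $\{b\}$ always occurs: use the candidate partition $(C-a,\{a\})$, or isolate one vote. It remains to decide when $\{a\}$ occurs.

- Under PC or RPC, it occurs exactly when $(S,V)$ is marked for some $S\in\{G,H\}$ with $S\subseteq C$. Using such an $S$ as the first side eliminates $b$, after which $a$ wins. Without one, $b$ wins every subelection containing it.
- Under PV, $b$ wins whenever it advances. So $\{a\}$ occurs exactly when $(C,V)$ is marked, or $V=V_1+V_2$ with both $(C,V_i)$ marked.

If $C\notin\{G,H\}$, both conditions fail. If $C=H$, both say $|V|\ge s$.

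Let $C=G$. The first condition says that $(G,V)$ is marked or $V=V^*$. The union of two marked vote collections over $G$ has at least $s$ votes or a repeated vote, so it is marked or equals $V^*$. Moreover, $V^*$ is such a union exactly when the level is on.

The two conditions therefore agree everywhere when the level is on. When it is off, $(G,V^*)$ is settled on $\{a,b\}$ under the candidate schemes and on $\{b\}$ under the voter schemes. By (O1), this handles all 64 pairs and completes the proof of Theorem 3. ∎

## C Results for Llull Voting

A Llull winner is a candidate with the fewest strict pairwise defeats, which we call *losses*. Chavrimootoo et al. [3] leave open whether CC-PC-TP-NUW is contained in CC-PC-TE-NUW, and whether DC-PV-TP-NUW is contained in DC-PV-TE-UW and in DC-PV-TE-NUW. None of these containments holds.

**Theorem 6.** Under Llull, CC-PC-TP-NUW and CC-PC-TE-NUW are incomparable.

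*Proof.* With votes $x>y>p$ and $y>x>p$, the first side $\{x,y\}$ makes $p$ win under TE. Under TP, $x$ and $y$ always advance, and $p$ loses.

For the other direction, let $C$ consist of $p$, $q$, three two-element sets $R,D,Y$, and $Z=\{z_0,\dots,z_4\}$. An arrow means that everyone on its left defeats everyone on its right. With indices modulo 5, the defeats are
$$R\to D\to Y\to R,\qquad R\to p,\qquad D\to q\to Z\cup\{p\},$$
$$Z\to R\cup Y\cup\{p\},\qquad z_0\to D,\qquad z_i\to\{z_{i+1},z_{i+2}\}.$$
All other contests are tied. By McGarvey's theorem [8], every asymmetric relation is the strict majority relation of some election, so such an election exists.

In $Z\cup D\cup\{q\}$, the members of $D$ have one loss, $q$ has two, and the members of $Z$ have three. Under TP, this first side yields the final $\{p\}\cup R\cup D\cup Y$. Everyone there has two losses, so $p$ wins.

Suppose $p$ wins a TE final $F$, and put $j=|F\cap R|$. We make three observations.

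- $F\cap Z=\emptyset$, since a member of $F\cap Z$ would have fewer losses than $p$.
- $q\notin F$. Otherwise $p$ has $j+1$ losses. A member of $F\cap D$ would have only $j$, and if there is no such member, $q$ has none.
- $|F\cap D|\ge j$. Indeed, $p$ has $j$ losses, so everyone in $F$ has at least $j$. If $j>0$, a member of $F\cap R$ must lose to some $y\in F\cap Y$, and $y$ has $|F\cap D|$ losses.

So $X=C-F$ contains $Z\cup\{q\}$ and satisfies $|X\cap D|\le|X\cap R|$. The first side is either $X$, with no unique winner, or $X\cup\{w\}$, with unique winner $w\in F$.

In $X$, however, $q$ has $|X\cap D|\le2$ losses, each member of $D$ has $1+|X\cap R|$, and everyone else has at least three. So $q$ wins $X$ uniquely. In $X\cup\{w\}$ with $w\in D$, candidate $w$ has $1+|X\cap R|$ losses and $q$ has $1+|X\cap D|$. If $w\notin D$, then $w$ has at least five losses and $q$ has at most two. So $w$ is never the unique winner. Both options are impossible, and $p$ cannot win under TE. ∎

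**Theorem 7.** Under Llull, DC-PV-TP-NUW is incomparable with each of DC-PV-TE-UW and DC-PV-TE-NUW.

*Proof.* With votes $p>x$ and $x>p$, using an empty side eliminates both candidates under TE, whereas both always win under TP.

For the other direction, we build an election in which $p$ uniquely wins under every TE partition but loses under some TP partition. The candidates are $p,q,r,t$ and three groups $X_1,X_2,X_3$ of nine *fillers* each. Divide each group into three blocks of three, with fixed internal orders. Let $X_i^0,X_i^1,X_i^2$ list the blocks of $X_i$ in their three cyclic shifts. The five votes are $u,u,v_1,v_2,v_3$, where
$$\begin{aligned}
u&:\ p>X_1^0>X_2^0>X_3^0>r>q>t,\\
v_1&:\ X_1^1>r>t>q>p>X_2^2>X_3^2,\\
v_2&:\ X_2^1>t>q>r>p>X_1^2>X_3^2,\\
v_3&:\ X_3^1>q>r>p>t>X_1^2>X_2^2.
\end{aligned}$$
In the full election, $p$ loses to $q$ and $r$ and defeats everyone else.

Every partition has a side of one of the following forms, where $i\ne j$, and $p$ wins that side uniquely.

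- **$\{u\}$, $\{u,u\}$, or $\{u,u,v_i\}$.** A majority ranks $p$ first.
- **$\{u,v_i,v_j\}$.** Here $p$ has at most three losses, and everyone else has at least four. The candidates $q,r,t$ lose to all of $X_i$. Each member of $X_i\cup X_j$ loses to $p$ and to a block of its own group. The other fillers lose to $p,q,r,t$.
- **$\{u,u,v_i,v_j\}$.** Here $p$ has no losses, all fillers lose to $p$, and $q,r,t$ lose to $X_i$.
- **All five votes.** Here $p$ has two losses, and $q,r,t$ lose to every filler. The blocks of each group form a majority cycle, so every filler has at least three losses.

Neither $q$ nor $r$ uniquely wins any other side. With no votes, everyone wins. With one or two votes, a top-ranked candidate has no losses, and neither $q$ nor $r$ is ever ranked first. In $\{u,v_1,v_2,v_3\}$, both $q$ and $r$ have no losses. In $\{v_1,v_2,v_3\}$, the candidates $q,r,t$ form a cycle and defeat everyone else, so they are exactly the winners.

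Every TE final thus consists of $p$ and at most one other candidate, whom $p$ defeats. Under TP, however, the partition $(\{u,u\},\{v_1,v_2,v_3\})$ yields the final $\{p,q,r,t\}$. There $r$ defeats all three rivals, so $p$ loses. ∎
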